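# Inverse strongly monotone operators for which the projected gradient method converges strongly on every convex set

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be an inverse strongly monotone operator defined on the whole of a real Hilbert space. We prove that the projected gradient method for $A$ converges strongly on every closed convex set on which the variational inequality is solvable if and only if $A$ is demiregular at every point outside the interior of its zero set. For injective $A$, this means exactly that $A^{-1}$ is continuous on the range of $A$. We also consider a solution $v$ of $0\in Av+Bv$, where $B$ is maximal monotone. We prove that forward-backward splitting converges strongly after the addition of every smooth strictly convex term minimized at $v$ if and only if $A+B$ is demiregular at $(v,0)$. A converse of Edelstein's theorem for closed convex subsets of Hilbert spaces follows.

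**MSC:** 47H05; 47H09; 47J25; 49J40

**Keywords:** variational inequality problem; projected gradient method; inverse strongly monotone operator; demiregularity; forward-backward splitting; Edelstein's theorem

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be $\beta$-inverse strongly monotone. The variational inequality problem asks for

$$v\in C\ \text{ such that }\ \langle Av,x-v\rangle\ge 0\ \text{ for all }x\in C. \tag{1}$$

Its solution set is written $VI(C,A)$. The *projected gradient method* [1] is

$$u_1\in C,\qquad u_{n+1}=P_C(u_n-a_nAu_n). \tag{2}$$

If (1) is solvable and $a_n=a\in(0,2\beta)$, then $\{u_n\}$ converges weakly to a solution. Our subject is when the convergence is strong. Iemoto gave two sufficient conditions, one on the operator and one on the set.

**Theorem 1.1** ([2]) *Suppose that $A$ is injective, $VI(C,A)\neq\emptyset$ and $a_n=a\in(0,2\beta)$. Then $VI(C,A)$ consists of one point $v$, and $Au_n\to Av$. If $A^{-1}$ is continuous on the range of $A$, or if $C$ is compact, then $u_n\to v$.*

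The compact case rests on Edelstein's theorem. A mapping $S$ is called *contractive* if $\|Sx-Sy\|<\|x-y\|$ whenever $x\ne y$.

**Theorem 1.2** ([3]) *The iterates of a contractive self-mapping of a nonempty compact set converge to its unique fixed point.*

Method (2) is the case $B=N_C$ of *forward-backward splitting*,

$$u_{n+1}=(I+a_nB)^{-1}(u_n-a_nAu_n), \tag{3}$$

where $B$ is maximal monotone. The standard hypothesis for strong convergence of (3) is due to Attouch, Briceño-Arias and Combettes. An operator $M$ is *demiregular* at a point $(v,w)$ of its graph if

$$w_j\in My_j,\quad y_j\rightharpoonup v,\quad w_j\to w\qquad\Longrightarrow\qquad y_j\to v .$$

For single-valued $M$ we say "demiregular at $v$". We call $M$ demiregular if it is so at every point of its graph.

**Theorem 1.3** ([4]) *Suppose that $A+B$ has a zero and $a_n=a\in(0,2\beta)$. Then (3) converges weakly to a zero $v$. The convergence is strong if $A$ is demiregular at $v$ or $B$ is demiregular at $(v,-Av)$.*

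Some hypothesis is needed. After the examples of Genel and Lindenstrauss [5], Baillon [6] and Güler [7] for other processes, Hundal proved the following.

**Theorem 1.4** ([8]) *In $\ell^2$ there are a closed hyperplane and a closed convex cone, meeting only at $0$, for which a sequence of alternating projections converges weakly but not strongly.*

Alternating projections are an instance of (2). Counterexamples of this type have since been found for the Douglas-Rachford algorithm [9, 10], for Cesàro means [11, 12] and for FISTA [13]. In each of them, all the data are chosen to suit the construction. They do not tell us whether a *given* operator, such as the least squares gradient of a given integral equation, needs the hypotheses above.

We show that it does, with one explicit exception. Our results are as follows.

- Method (2) converges strongly on every closed convex $C$ with $VI(C,A)\ne\emptyset$ if and only if $A$ is demiregular at each point outside the interior of $A^{-1}(0)$ (Theorem 4.1). Every point that violates this condition is the unique solution on some bounded closed convex set on which (2), suitably started, removes at most an arbitrarily small prescribed fraction of the initial error.
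- Let $0\in Av+Bv$. Method (3) converges strongly after the addition of every smooth strictly convex term minimized at $v$ if and only if $A+B$ is demiregular at $(v,0)$ (Theorem 4.2). When this fails, an arbitrarily small term prevents strong convergence.

Consequently, neither hypothesis of Theorem 1.3 can be weakened if the other operator is to remain arbitrary. The same holds for Theorem 1.1, once compactness is replaced by bounded compactness. We also determine the linear operators for which the projected Landweber method converges strongly under all convex constraints, and the convex sets for which alternating projections converge strongly with every intersecting convex partner.

The sufficiency statements are known in substance [4, 14], and the contribution of this paper is necessity. From Hundal [8] we borrow a curve made of quarter circles, and the idea of lifting it by rapidly decreasing heights. For an arbitrary nonlinear operator the orbit cannot be computed. We control it through approximate Fejér inequalities alone, and we find a direction for the lifting by a Baire category argument.

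## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_C$ for the metric projection, $N_C$ for the normal cone operator and $\overline{\operatorname{co}}$ for the closed convex hull. For $\beta>0$, an operator $A:H\to H$ is *$\beta$-inverse strongly monotone* if

$$\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2\qquad(x,y\in H).$$

Throughout, $A$ denotes such an operator and $B$ a maximal monotone operator on $H$. Given $\bar a\in(0,2\beta)$, we call $\{a_n\}$ *$\bar a$-admissible* if $0<a_n\le\bar a$ and $\sum_n a_n=\infty$.

The following facts are standard; see [15].

**(F1)** $A$ is $1/\beta$-Lipschitz, and $A^{-1}(0)$ is closed and convex. If $x_j\rightharpoonup x$ and $Ax_j\to b$, then $Ax=b$.

**(F2)** If $f$ is convex and $\nabla f$ is $\ell$-Lipschitz, then $\nabla f$ is $1/\ell$-inverse strongly monotone, and $A+\nabla f$ is $(\beta^{-1}+\ell)^{-1}$-inverse strongly monotone. For a nonempty closed convex set $F$, the convex function $\frac12\operatorname{dist}(\cdot,F)^2$ has the $1$-Lipschitz gradient $I-P_F$.

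**(F3)** If $A+B$ has a zero and $a_n=a\in(0,2\beta)$, then (3) converges weakly to a zero $v$, with $u_{n+1}-u_n\to0$ and $Au_n\to Av$.

**Lemma 2.1** *Let $S$ lie in the closed ball of radius $R$ about $0$, and suppose that $\|Ay-b\|\le\epsilon$ for all $y\in S$. Then $\|Ap-b\|\le\epsilon+\sqrt{2R\epsilon/\beta}$ for all $p\in\overline{\operatorname{co}}\,S$.*

*Proof* By continuity, it suffices to treat a finite convex combination $p=\sum\lambda_iy_i$ of points of $S$. Since $\sum\lambda_i(p-y_i)=0$,

$$\beta\sum\lambda_i\|Ap-Ay_i\|^2\le\sum\lambda_i\langle Ap-Ay_i,p-y_i\rangle=\sum\lambda_i\langle b-Ay_i,p-y_i\rangle\le2R\epsilon .$$

Hence $\|Ap-Ay_i\|\le\sqrt{2R\epsilon/\beta}$ for some $i$. □

**Lemma 2.2** *Let $0<a\le\bar a<2\beta$ and $\kappa=\frac\beta4\big(1-\sqrt{\bar a/(2\beta)}\big)$. Let $u^+=(I+aB)^{-1}(u-aAu)$, so that $\xi:=(u-u^+)/a-Au\in Bu^+$. Then, for all $p\in H$,*

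$$\|u^+-p\|^2\le\|u-p\|^2-2a\langle Ap+\xi,u^+-p\rangle-\kappa a\|Au^+-Ap\|^2. \tag{4}$$

*Proof* Put $d=\|u^+-u\|$ and $s=\|Au-Ap\|$. We have

$$\|u^+-p\|^2=\|u-p\|^2-d^2-2a\langle Au+\xi,u^+-p\rangle$$

and $\langle Au-Ap,u^+-p\rangle\ge\beta s^2-sd$. It therefore suffices to show that $d^2+2a\beta s^2-2asd\ge\kappa a\|Au^+-Ap\|^2$. This follows from the two estimates

$$2asd\le\sqrt{\frac{a}{2\beta}}\,(d^2+2a\beta s^2),\qquad \frac{a\beta}{4}\|Au^+-Ap\|^2\le\frac{a\beta}{2}\Big(s^2+\frac{d^2}{\beta^2}\Big)\le d^2+2a\beta s^2 .\qquad\square$$

If $B=N_C$ and $p\in C$, then $\langle\xi,u^+-p\rangle\ge0$. Thus (2), with $\bar a$-admissible steps, satisfies

$$\|u_{n+1}-p\|^2\le\|u_n-p\|^2-2a_n\langle Ap,u_{n+1}-p\rangle-\kappa a_n\|Au_{n+1}-Ap\|^2\qquad(p\in C). \tag{5}$$

**Lemma 2.3** *Let $y_j\rightharpoonup0$ and $\|y_j\|\to2$. Let $E$ be a finite-dimensional subspace and $\delta>0$. For every large $j$ there is a unit vector $e\in E^\perp$ with $\|y_j-2e\|\le\delta$. Hence, after passing to a subsequence, there is an orthonormal sequence $\{e_j\}\subset E^\perp$ with $y_j-2e_j\to0$.*

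*Proof* Since $P_Ey_j\to0$, we may normalize $y_j-P_Ey_j$. The second statement follows by induction, enlarging $E$ at each step. □

We will use one normalization. For $r>0$, the substitution $x\mapsto v+rx$ replaces $A$ and $B$ by $r^{-1}A(v+r\,\cdot)$ and $r^{-1}B(v+r\,\cdot)$. It preserves $\beta$, Lipschitz constants and the form of (2) and (3). So if demiregularity fails at $v$, we may assume that $v=0$ and that the sequence witnessing the failure satisfies $\|y_j\|\to2$.

## 3 Slowly turning sequences

This section prepares the two constructions of Section 4. We first name the behavior that they produce. For a sequence $\{u_n\}$ with steps $\{a_n\}$, put $\bar u_m=\sum_{n\le m}a_nu_n\big/\sum_{n\le m}a_n$. Given $\varepsilon\in(0,1)$, we say that $\{u_n\}$ *$\varepsilon$-stalls at $v$* if $u_n\rightharpoonup v$ and

$$\inf_n\|u_n-v\|\ge(1-\varepsilon)\|u_1-v\|>0,\qquad \limsup_m\|\bar u_m-v\|\ge(1-\varepsilon)\|u_1-v\|.$$

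When $\sum a_n=\infty$, neither such a sequence nor its means converge strongly.

Fix $\varepsilon\in(0,1)$, and put $\eta=\varepsilon^2/25$ and $\delta_k=2^{-k}\eta$. Choose positive integers $N_j$ with $\sum_j\pi^2/(4N_j)\le\eta$. Given an orthonormal sequence $\{e_j\}$, list the unit vectors

$$\cos\frac{i\pi}{2N_j}\,e_j+\sin\frac{i\pi}{2N_j}\,e_{j+1}\qquad(j=1,2,\dots;\ i=0,\dots,N_j-1)$$

in lexicographic order of $(j,i)$ as $\gamma_1,\gamma_2,\dots$. Write

$$\gamma_k=\cos\theta_k\,e_{j(k)}+\sin\theta_k\,e_{j(k)+1}.$$

The numbers $\theta_k$ and $j(k)$ do not depend on $\{e_j\}$. The sequence $j(k)$ is nondecreasing and tends to infinity, and $\gamma_k\rightharpoonup0$. Moreover,

$$\sum_k\|\gamma_{k+1}-\gamma_k\|^2\le\sum_jN_j\Big(\frac{\pi}{2N_j}\Big)^2\le\eta. \tag{6}$$

Put $\Gamma_k=\overline{\operatorname{co}}(\{0\}\cup\{\gamma_l:l\ge k\})$.

**Lemma 3.1** *For $x\in\Gamma_k$, we have $2\langle x,\gamma_k-\gamma_{k+1}\rangle\le\|\gamma_k-\gamma_{k+1}\|^2$.*

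*Proof* It suffices to check the generators of $\Gamma_k$. The case $x=0$ is trivial, and $x=\gamma_k$ gives equality.

Let $l\ge k+1$ and $j=j(k)$. The points $\gamma_k$ and $\gamma_{k+1}$ lie on the closed quarter circle from $e_j$ to $e_{j+1}$, at angles $\theta<\theta'\le\pi/2$. The number $\langle\gamma_l,\gamma_k-\gamma_{k+1}\rangle$ equals

- $\cos(\theta_l-\theta)-\cos(\theta_l-\theta')$ if $j(l)=j$, in which case $\theta_l\ge\theta'$;
- $\cos\theta_l\,(\sin\theta-\sin\theta')$ if $j(l)=j+1$;
- $0$ if $j(l)\ge j+2$.

In each case it is nonpositive. □

Next, let $g_k\in H$ satisfy $\|g_k-\gamma_k\|\le\delta_k$, and put

$$F_k=\overline{\operatorname{co}}(\{0\}\cup\{g_l:l\ge k\})=\Big\{\sum_{l\ge k}\lambda_lg_l:\ \lambda_l\ge0,\ \sum_{l\ge k}\lambda_l\le1\Big\}.$$

The two descriptions agree. Indeed, $g_l\rightharpoonup0$, so $\lambda\mapsto\sum\lambda_lg_l$ is weak\*-to-weak continuous on $\ell^1$, and the set on the right is weakly compact. Each point of $F_k$ has norm at most $2$. It lies within $\delta_k$ of $\Gamma_k$ and within $\|g_k-g_{k+1}\|$ of $F_{k+1}$.

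Given $\bar a>0$ and positive numbers $\tau_2,\tau_3,\dots$, define

$$\sigma_k=\sum_{l=2}^k(\tau_l+\bar a),\qquad \rho_k=\frac{\delta_k}{k\sigma_k}\qquad(k\ge2). \tag{7}$$

Note that $\rho_k$ is determined once $\tau_2,\dots,\tau_k$ are known.

**Lemma 3.2** *Let $0<a_n\le\bar a$ and $\sum a_n=\infty$. Let $\{u_n\}$ be a sequence with $u_1=g_1$ and $\|u_n\|$ nonincreasing. Suppose that, for every $k\ge2$:*

(a) *$\|u_{n+1}-p\|^2\le\|u_n-p\|^2+a_n\rho_k$ for all $n$ and all $p\in F_k$;*

(b) *the sum of $a_n$ over those $n$ with $\operatorname{dist}(u_{n+1},F_k)>\delta_k$ is at most $\tau_k$.*

*Then $\{u_n\}$ $\varepsilon$-stalls at $0$.*

*Proof* Note that $\|u_n\|\le2$. Put $t_1=1$. For $k\ge2$, let $t_k$ be the least $t>t_{k-1}$ with $\operatorname{dist}(u_t,F_k)\le\delta_k$. It exists by (b), since $\sum a_n=\infty$. Also by (b), $\sum_{n=t_{k-1}}^{t_k-1}a_n\le\tau_k+\bar a$, and so $\sum_{n<t_k}a_n\le\sigma_k$.

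Summing (a), we obtain

$$\|u_n-p\|^2\le\|u_m-p\|^2+\delta_k\quad\text{if }p\in F_k,\ m\le n\text{ and }\sum_{i<n}a_i\le k\sigma_k. \tag{8}$$

In particular, (8) applies whenever $m\le n\le t_k$.

*The norms.* Put $x_k=u_{t_k}$. Then $\operatorname{dist}(x_k,\Gamma_k)\le2\delta_k$, so Lemma 3.1 gives

$$\|x_k-\gamma_{k+1}\|^2-\|x_k-\gamma_k\|^2=2\langle x_k,\gamma_k-\gamma_{k+1}\rangle\le\|\gamma_k-\gamma_{k+1}\|^2+8\delta_k .$$

The function $p\mapsto\|x_{k+1}-p\|^2-\|x_k-p\|^2$ is affine and $8$-Lipschitz. By (8), it is at most $\delta_{k+1}$ at $p=g_{k+1}$. Hence

$$\|x_{k+1}-\gamma_{k+1}\|^2\le\|x_k-\gamma_{k+1}\|^2+9\delta_{k+1}.$$

Add these two inequalities, sum over $k$, and use (6). This gives

$$\|x_k-\gamma_k\|^2\le\delta_1^2+\eta+8\eta+\tfrac92\eta\le16\eta\qquad(k\ge1). \tag{9}$$

Since $\|u_n\|$ is nonincreasing, we have for every $n$

$$\|u_n\|\ge1-4\sqrt\eta\ge(1-\varepsilon)(1+\eta)\ge(1-\varepsilon)\|u_1\|>0 .$$

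*Weak convergence.* For $t_{k-1}\le n\le t_k$, (8) gives

$$\operatorname{dist}(u_n,F_k)^2\le\operatorname{dist}(x_{k-1},F_k)^2+\delta_k\le(\delta_{k-1}+\|g_{k-1}-g_k\|)^2+\delta_k .$$

The right side tends to $0$ as $k\to\infty$. For each $x\in H$, we also have $\sup_{p\in F_k}|\langle p,x\rangle|=\sup_{l\ge k}|\langle g_l,x\rangle|\to0$. Therefore $u_n\rightharpoonup0$.

*The means.* Let $m_k$ be the least index with $\sum_{n\le m_k}a_n\ge k\sigma_k$. Then $m_k\ge t_k$. In $\bar u_{m_k}$, the terms with $n<t_k$ have total weight at most $1/k$. By (8), the other terms satisfy $\|u_n-g_k\|^2\le\|x_k-g_k\|^2+\delta_k$. Now (9) gives $\limsup_k\|\bar u_{m_k}-g_k\|\le4\sqrt\eta$. Since $\|g_k\|\to1$, we obtain $\limsup_m\|\bar u_m\|\ge1-4\sqrt\eta$. □

Call $v\in H$ *regular* for $A$ if $A$ is demiregular at $v$ or $A$ vanishes on a neighborhood of $v$. At a point that is not regular, the next lemma finds infinitely many directions in which $A$ is almost constant. It also finds one further direction that the iteration must detect.

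**Lemma 3.3** *Put $b=A0$ and $\Phi(x)=2\langle b,x\rangle+\kappa\|Ax-b\|^2$, where $\kappa>0$. Suppose that $A$ does not vanish identically on any neighborhood of $0$. Suppose also that there are $y_j\rightharpoonup0$ with $\|y_j\|\to2$ and $Ay_j\to b$. Then there are an orthonormal sequence $\{e_j\}$ and a unit vector $z$ such that*

$$\langle b,e_j\rangle=0,\qquad\langle b,z\rangle\ge0,\qquad A(2e_j)\to b,$$

*and such that, with $L=\overline{\operatorname{co}}(\{0\}\cup\{2e_j:j\ge1\})$,*

$$\mu(h):=\inf\{\Phi(sz+y):h\le s\le1,\ y\in L\}>0\qquad(0<h\le1).$$

*Proof* If $b\ne0$, take $\{e_j\}\subset\{b\}^\perp$ from Lemma 2.3, and let $z=b/\|b\|$. Then $A(2e_j)\to b$ because $A$ is Lipschitz, and $\mu(h)\ge2h\|b\|$.

Let $b=0$. The closed convex set $Z=A^{-1}(0)$ contains $0$, but not as an interior point. Take $x_i\notin Z$ with $x_i\to0$, and put $\nu_i=(x_i-P_Zx_i)/\|x_i-P_Zx_i\|$. Then

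$$\sup_{x\in Z}\langle\nu_i,x\rangle=\langle\nu_i,P_Zx_i\rangle\le\|x_i\|.$$

We may assume that $\nu_i\rightharpoonup\nu$, where possibly $\nu=0$.

We choose indices $i_m$, $j_m$ and vectors $e_m\perp\nu$ by induction. Given $e_1,\dots,e_{m-1}$, take $i_m>i_{m-1}$ with $|\langle\nu_{i_m},e_j\rangle|\le1/m$ for all $j<m$. By Lemma 2.3, there are then $j_m>j_{m-1}$ and a unit vector $e_m$ orthogonal to

$$\nu,\ \nu_{i_1},\dots,\nu_{i_m},\ e_1,\dots,e_{m-1}$$

with $\|y_{j_m}-2e_m\|\le1/m$. It follows that $A(2e_m)\to0$ and that $|\langle\nu_{i_m},e_j\rangle|\le1/m$ for all $j$. Thus

$$\sup_{x\in Z-L}\langle\nu_{i_m},x\rangle\le\|x_{i_m}\|+2/m\to0 .$$

So $0$ is not an interior point of $Z-L$.

The set $Z-L$ is convex and contains $0$. It is closed because $L$ is weakly compact. By Baire's theorem, a closed convex absorbing set is a neighborhood of $0$. Hence $Z-L$ is not absorbing, and there is a unit vector $z$ with $sz\notin Z-L$ for every $s>0$. This means that $A(sz+y)\ne0$ for $s>0$ and $y\in L$.

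Finally, the set $\{sz+y:h\le s\le1,\ y\in L\}$ is weakly compact. If $\mu(h)=0$, then by (F1) it would contain a zero of $A$, which is impossible. □

**Example 1** Both alternatives in the definition of a regular point are needed. Let $D$ be the closed unit ball of an infinite-dimensional space, and let $A=I-P_D$. On the interior of $D$, the operator $A$ vanishes and is not demiregular. If $\|v\|\ge1$, $y_j\rightharpoonup v$ and $Ay_j\to Av$, then $\limsup\|y_j\|\le1+\|Av\|=\|v\|$, and hence $y_j\to v$. So every point is regular for $A$.

## 4 Main results

We first fix the operator and let the set vary.

**Theorem 4.1** *Let $A:H\to H$ be $\beta$-inverse strongly monotone, and let $\bar a\in(0,2\beta)$.*

(i) *Let $C$ be closed and convex. Suppose that $VI(C,A)$ is nonempty and consists of regular points. Then (2), with any $\bar a$-admissible steps, converges strongly to a solution.*

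(ii) *Suppose that $v\in H$ is not regular, and let $\varepsilon\in(0,1)$. Then there are a bounded closed convex set $C$ with $VI(C,A)=\{v\}$ and a point $u_1\in C$ such that (2) $\varepsilon$-stalls at $v$ for every $\bar a$-admissible choice of steps.*

*In particular, for any fixed $a_n=a\in(0,2\beta)$, method (2) converges strongly for every closed convex $C$ with $VI(C,A)\neq\emptyset$ and every $u_1\in C$ if and only if all points of $H$ are regular for $A$.*

*Proof* (i) Apply (5) with $p\in VI(C,A)$. It shows that $\|u_n-p\|$ is nonincreasing. Since $\sum a_n=\infty$, it also gives a subsequence along which $\langle Ap,u_n-p\rangle\to0$ and $Au_n\to Ap$. We may assume that this subsequence converges weakly to some $v\in C$. By (F1), $Av=Ap$. Together with $\langle Ap,v-p\rangle=0$, this gives $v\in VI(C,A)$.

If $A$ is demiregular at $v$, the subsequence converges strongly. Since $\|u_n-v\|$ is nonincreasing, $u_n\to v$.

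Otherwise $A$ vanishes on a closed ball of some radius $r>0$ about $v$. Monotonicity then gives $\langle Ax,x-v\rangle\ge r\|Ax\|$ for all $x$. Hence

$$\|u_{n+1}-v\|^2\le\|u_n-v-a_nAu_n\|^2\le\|u_n-v\|^2-(2-\bar a/\beta)\,r\,a_n\|Au_n\|.$$

Thus $\sum\|u_{n+1}-u_n\|\le\sum a_n\|Au_n\|<\infty$, and again $u_n\to v$.

(ii) Normalize so that $v=0$ and Lemma 3.3 applies, with $\kappa$ as in Lemma 2.2. Let $b$, $\Phi$, $\{e_j\}$, $z$, $L$ and $\mu$ be as in Lemma 3.3.

*Step 1: the heights.* Put $h_1=\delta_1$. For $k\ge2$, define successively

$$\tau_k=\frac{4}{\mu(h_{k-1}\delta_k/2)},$$

then $\rho_k$ by (7), and then $h_k>0$ so small that

$$h_k\le\min\{h_{k-1},\delta_k\},\qquad h_k(2\|b\|+8/\beta)\le\rho_k/2 .$$

*Step 2: the directions.* Replace $\{e_j\}$ by a subsequence for which

$$\|Ay-b\|\le\rho_k/16\quad\text{for all }y\in L_k:=\overline{\operatorname{co}}(\{0\}\cup\{2e_j:j\ge j(k)\}),\ k\ge2. \tag{10}$$

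This is possible. By Lemma 2.1, it suffices to make $\|A(2e_j)-b\|$ small enough in terms of $\rho_k$ whenever $j\ge j(k)$, and each $j$ is subject to only finitely many such conditions. We keep the original $L$ and $\mu$, so that $L_k\subset L$. Form the vectors $\gamma_k$ from the new sequence. Since $\cos\theta+\sin\theta\le2$, we have $\Gamma_k\subset L_k$.

*Step 3: the set.* Put

$$g_k=\gamma_k+h_kz,\qquad C=F_1,\qquad u_1=g_1 .$$

A point $x=\sum_l\lambda_lg_l$ of $C$ has the form

$$x=sz+y,\qquad s=\sum_l\lambda_lh_l\in[0,1],\qquad y=\sum_l\lambda_l\gamma_l\in L. \tag{11}$$

Thus $\langle b,x\rangle\ge0$ on $C$, and $0\in VI(C,A)$. Conversely, if $x\in VI(C,A)$, then

$$0\ge\langle Ax,x\rangle\ge\langle b,x\rangle+\beta\|Ax-b\|^2 ,$$

so $\Phi(x)=0$. By Lemma 3.3, $s=0$. Hence all $\lambda_l$ vanish and $x=0$. Therefore $VI(C,A)=\{0\}$.

*Step 4: the orbit.* Let $\{a_n\}$ be $\bar a$-admissible. Taking $p=0$ in (5) gives

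$$\|u_{n+1}\|^2\le\|u_n\|^2-a_n\Phi(u_{n+1}).$$

So $\|u_n\|$ is nonincreasing and $\sum a_n\Phi(u_{n+1})\le4$.

Suppose that the point $x$ in (11) satisfies $\operatorname{dist}(x,F_k)>\delta_k$. Then $\|\sum_{l<k}\lambda_lg_l\|>\delta_k$, so $\sum_{l<k}\lambda_l>\delta_k/2$. It follows that $s>h_{k-1}\delta_k/2$ and $\Phi(x)\ge4/\tau_k$. This proves condition (b) of Lemma 3.2.

Now let $p\in F_k$ with $k\ge2$. Then $p=sz+y$ with $0\le s\le h_k$ and $y\in L_k$. Using $\langle b,u_{n+1}\rangle\ge0$, $\|u_{n+1}-p\|\le4$ and (10), we obtain

$$-2\langle Ap,u_{n+1}-p\rangle\le2\langle b,p\rangle+8\|Ap-b\|\le2h_k\|b\|+\frac{8h_k}{\beta}+8\|Ay-b\|\le\rho_k .$$

By (5), condition (a) of Lemma 3.2 holds as well. That lemma completes the proof. □

In the next two corollaries, the step is any fixed number in $(0,2\beta)$. The first is the converse of the condition on the operator in Theorem 1.1.

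**Corollary 4.1** *Let $A:H\to H$ be injective and $\beta$-inverse strongly monotone. Then (2) converges strongly for every closed convex $C$ with $VI(C,A)\ne\emptyset$ and every $u_1\in C$ if and only if $A^{-1}$ is continuous on the range of $A$.*

*Proof* We may assume that $H\ne\{0\}$, so that $A$ vanishes on no ball. Continuity of $A^{-1}$ clearly implies demiregularity.

Conversely, suppose that $Ay_j\to Av$ while $\|y_j-v\|\ge r>0$. Put $x_j=v+r(y_j-v)/\|y_j-v\|$. Monotonicity along the segment from $v$ to $y_j$ gives

$$\beta\|Ax_j-Av\|^2\le\langle Ax_j-Av,x_j-v\rangle\le\langle Ay_j-Av,x_j-v\rangle\to0 .$$

By (F1) and injectivity, $x_j\rightharpoonup v$. Since $\|x_j-v\|=r$, the point $v$ is not regular. Now apply Theorem 4.1. □

Let $T$ be a nonzero bounded linear operator from $H$ to a Hilbert space, and let $d$ be a point of that space. For $Ax=T^*(Tx-d)$ and $\beta=\|T\|^{-2}$, method (2) is the *projected Landweber method* [16] for minimizing $\|Tx-d\|$ over $C$.

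**Corollary 4.2** *If $T$ has closed range and finite-dimensional kernel, then the projected Landweber method converges strongly whenever a minimizer exists. Otherwise, for every $d$ and every $v\in H$, there is a bounded closed convex set on which $v$ is the unique minimizer and some orbit does not converge strongly.*

*Proof* The operator $A$ vanishes on no ball. In the first case, $T$ is bounded below on $(\ker T)^\perp$ and $\ker T$ is finite-dimensional, so $A$ is demiregular.

In the second case, $T$ is bounded below on no closed subspace of finite codimension. Hence $Te_j\to0$ for some orthonormal sequence $\{e_j\}$. The sequence $v+e_j$ shows that no point $v$ is regular. □

The second case includes every nonzero compact operator on an infinite-dimensional space, even with exact data $d=Tv$.

A point $v$ of a set $D$ is a *point of continuity* of $D$ if every sequence in $D$ that converges weakly to $v$ converges strongly.

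**Corollary 4.3** *Let $D\subset H$ be nonempty, closed and convex. The alternating projections $u_{n+1}=P_CP_Du_n$ converge strongly for every closed convex $C$ meeting $D$ and every $u_1\in C$ if and only if every boundary point of $D$ is a point of continuity of $D$. If a boundary point $v$ is not, then strong convergence fails for some bounded $C$ with $C\cap D=\{v\}$.*

*Proof* Take $A=I-P_D$ and $\beta=a=1$. If $C$ meets $D$, then $VI(C,A)=C\cap D$. For $v\in D$, the operator $A$ vanishes near $v$ exactly when $v$ is an interior point of $D$. It is demiregular at $v$ exactly when $v$ is a point of continuity of $D$. Apply Theorem 4.1. □

Thus the hyperplane in Theorem 1.4 can be replaced by any proper closed affine subspace of infinite dimension, by the positive cone or the $\ell^1$-ball of $\ell^2$, or by the order interval $[0,1]$ of $L^2(0,1)$. The cone is then replaced by a suitable bounded closed convex set.

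We next fix a whole problem and ask whether strong convergence is stable. For a convex function $f$ with Lipschitz gradient, consider

$$u_{n+1}=(I+a_nB)^{-1}\big(u_n-a_n(A+\nabla f)u_n\big). \tag{12}$$

If $0\in Av+Bv$, $f$ is strictly convex and $\nabla f(v)=0$, then $A+\nabla f$ is injective and $v$ is the only zero of $A+\nabla f+B$.

**Theorem 4.2** *Let $A:H\to H$ be $\beta$-inverse strongly monotone, let $B$ be maximal monotone, and let $0\in Av+Bv$.*

(i) *Suppose that $A+B$ is demiregular at $(v,0)$. Let $f:H\to\mathbb R$ be strictly convex, with $\ell$-Lipschitz gradient and $\nabla f(v)=0$. If $a_n=a\in(0,2/(\beta^{-1}+\ell))$, then every orbit of (12) converges strongly to $v$.*

(ii) *Suppose that $A+B$ is not demiregular at $(v,0)$. Let $\varepsilon\in(0,1)$, $\bar a\in(0,2\beta)$ and $\ell>0$ satisfy $\bar a<2/(\beta^{-1}+\ell)$. Then there are a strictly convex $f:H\to\mathbb R$, with $\ell$-Lipschitz gradient and $\nabla f(v)=0$, and a point $u_1$ in the convex hull of the domain of $B$, such that (12) $\varepsilon$-stalls at $v$ for every $\bar a$-admissible choice of steps.*

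*Proof* Write $A'=A+\nabla f$ and $\xi_{n+1}=(u_n-u_{n+1})/a_n-A'u_n\in Bu_{n+1}$.

(i) By (F2) and (F3), we have $u_n\rightharpoonup v$, $u_{n+1}-u_n\to0$ and $A'u_n\to A'v$. Hence

$$\ell^{-1}\|\nabla f(u_n)\|^2\le\langle A'u_n-A'v,u_n-v\rangle\to0 .$$

It follows that

$$Au_{n+1}+\xi_{n+1}=\frac{u_n-u_{n+1}}{a}+(Au_{n+1}-Au_n)-\nabla f(u_n)\to0 .$$

Demiregularity gives $u_n\to v$.

(ii) Replacing $(A,B)$ by $(A-Av,\,B+Av)$ does not change (12). After normalization, we may thus assume that $v=0$, $A0=0$ and $0\in B0$. We may also assume that there are $y_j\rightharpoonup0$ and $w_j\in By_j$ with $\|y_j\|\to2$ and $Ay_j+w_j\to0$. Since

$$\beta\|Ay_j\|^2\le\langle Ay_j+w_j,y_j\rangle\to0,$$

both $Ay_j$ and $w_j$ tend to $0$.

By Lemma 2.3, we may assume that $y_j-2e_j\to0$ for an orthonormal sequence $\{e_j\}$. Let $K$ be the bounded self-adjoint operator with $Ke_j=e_j/j$ that is the identity on the orthogonal complement of $\{e_j\}$. Then $\|K\|\le1$, $\langle Kx,x\rangle>0$ for $x\neq0$, and $Ky_j\to0$. We keep $K$ fixed from now on. Let $\kappa$ be the constant of Lemma 2.2 for $\bar a$ and the modulus $(\beta^{-1}+\ell)^{-1}$.

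*Step 1: the weights.* Put $c_2=\ell/4$. For $k\ge2$, define successively

$$\tau_k=\frac{16}{\kappa c_k^2\delta_k^4},\qquad\rho_k\text{ by (7)},\qquad c_{k+1}=\min\Big\{\frac{c_k}2,\frac{\rho_k}{128}\Big\}.$$

*Step 2: the directions.* Pass to a subsequence of the triples $(y_j,w_j,e_j)$, and put $L_k=\overline{\operatorname{co}}(\{0\}\cup\{y_j:j\ge j(k)\})$. We choose the subsequence so that $\|y_j-2e_j\|\le\delta_k$ whenever $k\ge1$ and $j\ge j(k)$, and so that, for $k\ge2$,

$$\|w_j\|\le\frac{\rho_k}{20}\quad(j\ge j(k)),\qquad\Big\|Ap+\frac\ell2Kp\Big\|\le\frac{\rho_k}{32}\quad(p\in L_k). \tag{13}$$

This is possible as in the proof of Theorem 4.1, by Lemma 2.1 applied to $A+\frac\ell2K$. In particular, $\|y_j\|\le3$. Put

$$g_k=\tfrac12\big(\cos\theta_k\,y_{j(k)}+\sin\theta_k\,y_{j(k)+1}\big),\qquad u_1=g_1=\tfrac12y_1 .$$

Then $\|g_k-\gamma_k\|\le\delta_k$ and $F_k\subset L_k$.

*Step 3: the function.* Define

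$$f(x)=\frac\ell4\langle Kx,x\rangle+\frac12\sum_{k\ge2}c_k\operatorname{dist}(x,F_k)^2 .$$

This function is strictly convex, and

$$\nabla f=\frac\ell2K+\sum_{k\ge2}c_k(I-P_{F_k}).$$

Since $\sum c_k\le\ell/2$ and $0\in F_k$, the gradient is $\ell$-Lipschitz and vanishes at $0$.

*Step 4: the orbit.* Apply (4) to $A'$ with $p=0$. Since $\langle\xi_{n+1},u_{n+1}\rangle\ge0$, we get

$$\|u_{n+1}\|^2\le\|u_n\|^2-\kappa a_n\|A'u_{n+1}\|^2 .$$

So $\|u_n\|$ is nonincreasing and $\kappa\sum a_n\|A'u_{n+1}\|^2\le4$.

Every summand of $A'$ is monotone and vanishes at $0$. Hence, for $\|x\|\le2$,

$$2\|A'x\|\ge\langle A'x,x\rangle\ge c_k\langle x-P_{F_k}x,x\rangle\ge c_k\operatorname{dist}(x,F_k)^2 .$$

Thus $\operatorname{dist}(u_{n+1},F_k)>\delta_k$ implies $\kappa\|A'u_{n+1}\|^2\ge4/\tau_k$. This proves condition (b) of Lemma 3.2.

Now let $p\in F_k$ with $k\ge2$. The vector $p-P_{F_l}p$ vanishes for $l\le k$, and it has norm at most $2$ for $l>k$. By (13),

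$$\|A'p\|\le\rho_k/32+4c_{k+1}\le\rho_k/16,$$

and therefore $-2\langle A'p,u_{n+1}-p\rangle\le\rho_k/2$.

For $j\ge j(k)$, monotonicity of $B$ gives

$$\langle\xi_{n+1},u_{n+1}-y_j\rangle\ge\langle w_j,u_{n+1}-y_j\rangle\ge-5\|w_j\|\ge-\rho_k/4 .$$

The same lower bound holds with $0$ in place of $y_j$. The left side is a continuous affine function of $y_j$, so the bound extends to $L_k$. In particular, $-2\langle\xi_{n+1},u_{n+1}-p\rangle\le\rho_k/2$.

Inserting the two estimates in (4) proves condition (a) of Lemma 3.2. That lemma completes the proof. □

The two theorems together give the converse of Theorem 1.3.

**Corollary 4.4** *Fix $\beta>0$ and $a_n=a\in(0,2\beta)$.*

(i) *Let $A:H\to H$ be $\beta$-inverse strongly monotone. All orbits of (3) converge strongly, for every maximal monotone $B$ such that $A+B$ has a zero, if and only if $A$ is demiregular.*

(ii) *Let $B$ be maximal monotone. All orbits of (3) converge strongly, for every $\beta$-inverse strongly monotone $A:H\to H$ such that $A+B$ has a zero, if and only if $B$ is demiregular.*

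*Proof* In both parts, sufficiency is Theorem 1.3.

(i) Suppose that $A$ is not demiregular at $v$. Choose $c\in H$ with $Av+c\ne0$. Then $v$ is not regular for $A+c$. Take $C$ from Theorem 4.1(ii) for this operator, and put $B=N_C+c$. Method (3) for $(A,B)$ is method (2) for $A+c$, so it has an orbit that does not converge strongly.

(ii) Suppose that $B$ is not demiregular at $(v,w)$. The constant operator $-w$ is inverse strongly monotone with every modulus. Apply Theorem 4.2(ii) to it, with $\bar a=a$, $\ell=1/\beta$ and a sufficiently large modulus. By (F2), $A=\nabla f-w$ is $\beta$-inverse strongly monotone, and it has the required orbit. □

Finally, we obtain the converse of Edelstein's theorem and of the condition on the set in Theorem 1.1.

**Corollary 4.5** *For a nonempty closed convex set $C\subset H$, the following are equivalent.*

(a) *Every closed bounded subset of $C$ is compact.*

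(b) *For every contractive $S:C\to C$ with a fixed point, all sequences of iterates of $S$ converge strongly.*

(c) *For every $\beta>0$ and every injective $\beta$-inverse strongly monotone $A:H\to H$ with $VI(C,A)\ne\emptyset$, all orbits of (2) with a constant step in $(0,2\beta)$ converge strongly.*

*Proof* (a)⇒(b). Apply Theorem 1.2 to the intersection of $C$ with a closed ball centered at the fixed point.

(b)⇒(c). The mapping $P_C(I-aA)$ is contractive [2, Lemma 3.2], and its fixed points are the solutions of (1).

(c)⇒(a). If (a) fails, some sequence in $C$ converges weakly but not strongly to a point $v\in C$. Then $N_C$ is not demiregular at $(v,0)$. Apply Theorem 4.2(ii) with $A=0$ and $B=N_C$. It gives an injective operator $\nabla f$ and a point $u_1\in C$ that violate (c). □

**Remark 4.1** The proof of Theorem 4.1(ii) uses the iteration only through (5). That inequality also holds for the proximal point method $u_{n+1}=(I+a_n(A+N_C))^{-1}u_n$, even with $2\beta$ in place of $\kappa$. So the same $C$ and $u_1$ make this method $\varepsilon$-stall for all $\bar a$-admissible steps.

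**Remark 4.2** Our necessity statements quantify over sets or over added terms. They do not decide the behavior of a single prescribed pair $(A,C)$, which may converge strongly for special reasons. For instance, the projected Landweber method converges strongly on $\ell^1$-balls [17]. Theorem 4.2 shows that whenever strong convergence to $v$ holds without demiregularity of $A+N_C$ at $(v,0)$, it is destroyed by an arbitrarily small smooth strictly convex term minimized at $v$.
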